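\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,enumerate}
\title{An elementary proof of minimaxity for an extended class of
generalized Bayes estimators of regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Maruyama and Strawderman (2009) on
minimax generalized Bayes estimators of regression coefficients with unknown
scale. The proof covers the whole parameter range, including the non-monotone
shrinkage functions, and replaces the analysis of hypergeometric functions by
an elementary inequality for convex functions.
\end{abstract}

\section{Introduction}
This paper concerns the minimaxity of a family of generalized Bayes estimators
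of $\beta$ in the linear model $Y=A\beta+\epsilon$. The $N\times p$ matrix $A$
is known and has rank $p\ge3$, and $n=N-p\ge1$. The error has density
$\sigma^{-N}f(\|\epsilon\|^2/\sigma^2)$, with finite second moments and unknown
$\sigma$. An estimate $\tilde\beta$ incurs the loss
$\|A(\tilde\beta-\beta)\|^2/\sigma^2$. As is well known, the least squares
estimator $\hat\beta$ has constant risk and is minimax, so every estimator whose
risk never exceeds that of $\hat\beta$ is minimax too.

We work in canonical coordinates. Put $X=(A^\top A)^{1/2}\hat\beta$ and
$\theta=(A^\top A)^{1/2}\beta$, and let $Z$ consist of the $n$ coordinates of
$Y-A\hat\beta$ in an orthonormal basis of the residual space. The pair $(X,Z)$
has density
\begin{equation}\label{model}
\sigma^{-N}f\bigl(\{\|x-\theta\|^2+\|z\|^2\}/\sigma^2\bigr),
\end{equation}
and the loss becomes $\|\delta-\theta\|^2/\sigma^2$. With $S=\|Z\|^2$ and
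$W=\|X\|^2/S$, the estimators of interest have the form
\begin{equation}\label{shrink}
\delta_\phi=\Bigl(1-\frac{\phi(W)}{W}\Bigr)X .
\end{equation}

Maruyama and Strawderman (2005) obtained minimax estimators of this form from
normal scale mixture priors with mixing density $\lambda^a(1-\lambda)^b$,
$b\ge0$. The main theorem of Maruyama and Strawderman (2009) extends the class
to negative $b$, where the mixing density is unbounded at $\lambda=1$ and $\phi$
need not be monotone. Their argument, the only proof of the full statement that
we know, expresses $\phi$ through Gauss hypergeometric functions. It uses eight
formulas for these functions, their asymptotics in three regimes, a study of the
minimum of a ratio of two of them, and a division into cases by sign.

For known variance, negative $b$ was treated by Maruyama (1998) and by Maruyama
and Matsuda (2023, 2024). The last two papers are the closest to ours in method.
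They make integration by parts possible by subtracting from the kernel its value
at $\lambda=1$, and we use the same device. They then expand the remaining
singular term in a power series, which is handled by correlation inequalities
(2023) or by confluent hypergeometric functions (2024). Our observation is that,
by convexity, the singular term is at most $|b|$ times the very integral being
estimated. Since $|b|<1$, it can be absorbed. The resulting inequality,
Lemma~\ref{convex}, yields both bounds on $\phi$ that are needed for unknown
scale, with no series or special functions.

Section 2 recalls and proves the standard sufficient condition for minimaxity.
Section 3 contains the new proof of the theorem, which is stated for normal
errors. Section 4 records its known consequence for spherically symmetric
errors.

\section{Minimaxity}
In this section we recall the criterion to be verified. Throughout the paper,
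\[
c=\frac{2(p-2)}{n+2}.
\]

\begin{thm}\label{criterion}
Let $\phi$ be positive and continuously differentiable on $(0,\infty)$, with
$\phi(w)$, $\phi(w)/w$ and $w\phi'(w)/\phi(w)$ bounded. Under \eqref{model},
$\delta_\phi$ is minimax if
\begin{equation}\label{Delta}
\Delta(w):=(n+2)\frac{\phi(w)-c}{1+\phi(w)}-4\frac{w\phi'(w)}{\phi(w)}\le0
\quad\text{for all } w>0 .
\end{equation}
\end{thm}

The underlying risk identity is due to Stein (1973) and Efron and Morris (1976)
in the normal case; see Kubokawa and Srivastava (2001) for the spherical case.
The form \eqref{Delta} is the one used by Maruyama and Strawderman (2009). We
include the derivation so that the paper can be read on its own.

\begin{proof}
By scale invariance we may take $\sigma=1$. Write $w=\|x\|^2/\|z\|^2$ and
\[
u=(x-\theta,\ z),\qquad
V=\Bigl(-2\frac{\phi(w)}{w}\,x,\ \frac{\phi(w)^2}{w}\,z\Bigr),
\]
so that $\|\delta_\phi-\theta\|^2-\|x-\theta\|^2=u^\top V$. Let
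$F(t)=\frac12\int_t^\infty f$. The gradient of $F(\|u\|^2)$ is $-uf(\|u\|^2)$.
Integrating by parts in each coordinate, we find that the risk of $\delta_\phi$
minus that of $X$ is
\[
\int u^\top V\,f(\|u\|^2)\,du=\int(\dv V)\,F(\|u\|^2)\,du .
\]
This step is valid because the second moments are finite, $V$ grows at most
linearly, and each $V_i$ is Lipschitz in $u_i$, uniformly for almost all values
of the other coordinates. For any differentiable $\rho$ we have
$\dv_x\{\rho(w)x\}=p\rho+2w\rho'$ and $\dv_z\{\rho(w)z\}=n\rho-2w\rho'$. Hence
\[
\dv V=\frac{\phi}{w}\{(n+2)\phi-2(p-2)\}-4\phi'(1+\phi)
=\frac{\phi(1+\phi)}{w}\,\Delta\le0 . \qedhere
\]
\end{proof}

\section{Generalized Bayes minimax estimators in the normal case}
In this section the errors are normal, with precision $\eta=\sigma^{-2}$. The
prior of Maruyama and Strawderman (2005, 2009) is
\begin{equation}\label{prior}
\theta\mid\eta,\lambda\sim N_p\Bigl(0,\frac{1-\lambda}{\eta\lambda}I_p\Bigr),
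\qquad \pi(\eta,\lambda)=\eta^e\lambda^a(1-\lambda)^b,
\end{equation}
where $\eta>0$ and $0<\lambda<1$. Set
\[
q=p/2+a+1,\qquad r=n/2+e-a,\qquad m=q+r,\qquad \alpha=q/r .
\]
We assume $q>0$, $r>0$ and $b>-1$; these inequalities will follow from the
hypotheses of Theorem~\ref{main}. We also write
\begin{gather*}
\av{h}=\int_0^1h(\lambda)\,\lambda^{q-1}(1-\lambda)^b\,d\lambda,\\
g(\lambda)=(1+w\lambda)^{-m-1},\qquad G(\lambda)=(1+w\lambda)^{-m}.
\end{gather*}
Primes on $g$ and $G$ denote derivatives in $\lambda$.

Given $(\eta,\lambda)$, the vector $X$ is $N_p(0,(\eta\lambda)^{-1}I_p)$ and the
posterior mean of $\theta$ is $(1-\lambda)X$. The posterior density of
$(\eta,\lambda)$ is therefore proportional to
\[
\eta^{m-1}\lambda^{q-1}(1-\lambda)^b\exp\{-\eta S(1+W\lambda)/2\}.
\]
Integrating over $\eta$ shows that the generalized Bayes estimator
$E[\eta\theta\mid X,Z]/E[\eta\mid X,Z]$ is \eqref{shrink} with
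\begin{equation}\label{phi}
\phi(w)=w\,\frac{\av{\lambda g}}{\av{g}} .
\end{equation}
In particular $0<\phi(w)<w$. Using $G=(1+w\lambda)g$, $G'=-mwg$ and
$w\,\partial g/\partial w=\lambda g'$, we obtain the two quantities that enter
\eqref{Delta}:
\begin{align}
\psi(w):=\frac{\phi(w)}{1+\phi(w)}
&=\frac{\av{w\lambda g}}{\av{G}}=-\frac{\av{\lambda G'}}{m\av{G}},\label{psi}\\
\frac{w\phi'(w)}{\phi(w)}
&=1+\frac{\av{\lambda^2g'}}{\av{\lambda g}}-\frac{\av{\lambda g'}}{\av{g}} .
\label{logder}
\end{align}

The first lemma settles the monotone case. Its tools are standard: a beta
substitution, a form of which appears in Maruyama and Strawderman (2005), and a
comparison of likelihood ratios.

\begin{lemma}\label{monotone}
As $w\to\infty$, $\phi(w)\to\alpha$. If $b\ge\min(r-1,0)$, then $\phi$ is
nondecreasing.
\end{lemma}

\begin{proof}
Put $v=w/(1+w)$ and substitute $t=w\lambda/(1+w\lambda)$ in \eqref{psi}. Then
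$\psi(w)=E[T_v]$, where $T_v$ and $T_v/v$ have densities proportional to
\begin{align}
&t^{q-1}(1-t)^{r-1-b}(v-t)^b, && 0<t<v,\label{densT}\\
&y^{q-1}(1-vy)^{r-1-b}(1-y)^b, && 0<y<1,\label{densY}
\end{align}
respectively. The function \eqref{densY} is at most
$y^{q-1}\{(1-y)^b+(1-y)^{r-1}\}$ and tends to $y^{q-1}(1-y)^{r-1}$ as $v\to1$.
By dominated convergence $\psi\to q/m$, that is, $\phi\to\alpha$.

If a ratio of densities $f_1/f_2$ is nonincreasing, then the mean of $f_1$ is at
most that of $f_2$, because their difference is the covariance under $f_2$ of
the variable and the ratio. Let $v_1<v_2$. For $b\ge0$, the ratio of the
functions \eqref{densT} at $v_1$ and $v_2$ is
$\{(v_1-t)/(v_2-t)\}^b$ for $t<v_1$ and zero afterwards. It is nonincreasing, so
$E[T_{v_1}]\le E[T_{v_2}]$. For $b\ge r-1$, the ratio of the functions
\eqref{densY} is $\{(1-v_2y)/(1-v_1y)\}^{b+1-r}$. It is nonincreasing, so
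$E[T_{v_1}]/v_1\le E[T_{v_2}]/v_2$. In both cases $\psi$, and with it $\phi$, is
nondecreasing.
\end{proof}

The next inequality is the key to the remaining values of $b$.

\begin{lemma}\label{convex}
Let $-1<b<0$ and $k>0$, and let $h$ be nonnegative, convex and continuously
differentiable on $[0,1]$. Then
\[
-\int_0^1\lambda^k(1-\lambda)^b\,h'(\lambda)\,d\lambda
\le\frac{k}{b+1}\int_0^1\lambda^{k-1}(1-\lambda)^b\,h(\lambda)\,d\lambda .
\]
\end{lemma}

\begin{proof}
The function $H(\lambda)=\lambda^k(1-\lambda)^b\{h(\lambda)-h(1)\}$ tends to
zero at both ends of $(0,1)$, so $\int_0^1H'=0$. On the other hand,
\begin{align*}
\frac{H'(\lambda)}{\lambda^{k-1}(1-\lambda)^b}
&=k\{h(\lambda)-h(1)\}+\lambda h'(\lambda)
+b\lambda\,\frac{h(1)-h(\lambda)}{1-\lambda}\\
&\le k\,h(\lambda)+(b+1)\lambda h'(\lambda),
\end{align*}
since $h(1)\ge0$, $b<0$, and the difference quotient is at least $h'(\lambda)$
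by convexity. Multiply by $\lambda^{k-1}(1-\lambda)^b$ and integrate.
\end{proof}

Applying it once to $G$ and once to $g$ gives the two bounds that we need.

\begin{lemma}\label{bounds}
If $-1<b<0$, then for all $w>0$,
\[
\psi(w)\le\frac{\alpha}{(\alpha+1)(b+1)}
\qquad\text{and}\qquad
\frac{w\phi'(w)}{\phi(w)}\ge\frac{(q+1)b}{b+1}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{convex} with $k=q$ and $h=G$ reads
$-\av{\lambda G'}\le q\av{G}/(b+1)$. By \eqref{psi} and $q/m=\alpha/(\alpha+1)$,
this is the first bound.

For the second, write \eqref{logder} as $w\phi'/\phi=D_1-D_0$, where
\[
D_0=q+\frac{\av{\lambda g'}}{\av{g}},\qquad
D_1=q+1+\frac{\av{\lambda^2g'}}{\av{\lambda g}} .
\]
The function $\lambda^q(1-\lambda)^{b+1}g(\lambda)$ vanishes at $0$ and $1$.
Integrating its derivative gives
\[
\av{qg+\lambda g'}=\av{(q+1+b)\lambda g+\lambda^2g'} ,
\]
that is, $D_0=\mu(D_1+b)$ with $\mu=\av{\lambda g}/\av{g}\in(0,1)$. Thus
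\begin{equation}\label{average}
\frac{w\phi'(w)}{\phi(w)}=(1-\mu)D_1+\mu(-b)
\end{equation}
is a weighted average of $D_1$ and $-b$. Both are at least $(q+1)b/(b+1)$: the
former by Lemma~\ref{convex} with $k=q+1$ and $h=g$, and the latter because it
is positive.
\end{proof}

The last lemma plays no part in the proof of minimaxity. It only confirms that
$\phi$ fails to be monotone outside the range of Lemma~\ref{monotone}.

\begin{lemma}\label{overshoot}
If $-1<b<\min(r-1,0)$, then $\phi$ is not monotone.
\end{lemma}

\begin{proof}
The function $(1-\lambda)^b\{\lambda^qG(\lambda)/G(1)-\lambda^{-b}\}$ tends to
zero at both ends of $(0,1)$. Integrating its derivative and using \eqref{psi},
we get
\[
\{m\psi(w)-q\}\frac{\av{G}}{G(1)}
=-b\int_0^1(1-\lambda)^{b-1}
\Bigl\{\lambda^q\Bigl(\frac{1+w}{1+w\lambda}\Bigr)^m-\lambda^{-b-1}\Bigr\}
\,d\lambda .
\]
The integral converges absolutely, since $b<0$ and the expression in braces is
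$O(1-\lambda)$ near $1$. As $w\to\infty$, that expression increases to
$\lambda^{-r}-\lambda^{-b-1}>0$. By monotone convergence, $\psi(w)>q/m$, and
hence $\phi(w)>\alpha$, for large $w$. But $\phi(0+)=0$ and
$\phi(\infty)=\alpha$.
\end{proof}

We can now prove the main result.

\begin{thm}[Maruyama and Strawderman (2009), Theorem 3.2]\label{main}
Let $e>-p/2-n/2-1$, and put
\[
a_0=\frac{c\,(n/2+e)-p/2-1}{1+c}.
\]
The generalized Bayes estimator under \eqref{prior} is minimax in each of the
following cases.
\begin{enumerate}[(i)]
\item $-p/2-1<a\le a_0$ and $b\ge\min(n/2+e-a-1,0)$.
\item $-p/2-1<a<a_0$ and
\begin{equation}\label{brange}
-(n+2)\frac{c-\alpha}{4(p+a+1)(\alpha+1)}\le b<\min(n/2+e-a-1,0).
\end{equation}
\end{enumerate}
The function $\phi$ is monotone in case (i) and non-monotone in case (ii). In
both cases its limit at infinity is $\alpha=(p/2+a+1)/(n/2+e-a)$.
\end{thm}

\begin{proof}
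The condition $-p/2-1<a\le a_0$ says that $0<q\le cr$. Hence $r>0$ and
$0<\alpha\le c$. Also $b>-1$: in case (i) because $r>0$, and in case (ii)
because $(n+2)(c-\alpha)<2p<4(p+a+1)$. So the lemmas apply, and the assertions
about the shape and limit of $\phi$ are Lemmas \ref{monotone} and
\ref{overshoot}.

We have $0<\phi(w)/w<1$, and $\phi$ is bounded because it is continuous with
finite limits at $0$ and $\infty$. By \eqref{logder} and
$|\lambda g'|\le(m+1)g$, the function $w\phi'/\phi$ is bounded as well. By
Theorem~\ref{criterion} it remains to show that $\Delta\le0$.

In case (i), Lemma~\ref{monotone} gives $\phi'\ge0$ and $\phi\le\alpha\le c$, so
$\Delta\le0$.

In case (ii), note that $(\phi-c)/(1+\phi)=(1+c)\psi-c$ and that
$(n+2)c+4(q+1)=4(p+a+1)$. Lemma~\ref{bounds} then gives
\begin{align*}
(b+1)\Delta(w)
&\le(n+2)\Bigl\{\frac{(1+c)\alpha}{\alpha+1}-c(b+1)\Bigr\}-4(q+1)b\\
&=-(n+2)\frac{c-\alpha}{\alpha+1}-4(p+a+1)\,b .
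\end{align*}
The first inequality in \eqref{brange} says exactly that the last expression is
nonpositive.
\end{proof}

Note: The conclusions of Lemmas \ref{monotone}, \ref{bounds} and
\ref{overshoot} are essentially those that Maruyama and Strawderman (2009)
reach through hypergeometric functions in their Corollary 3.1 and Lemma 3.4, and
the final combination of the two bounds follows theirs. Our contribution is the
derivation, and chiefly the use of Lemma~\ref{convex} together with
\eqref{average}. For the exponential kernel, the comparison of a difference
quotient with the derivative also occurs in the proof of Lemma 3.2 of Maruyama
and Matsuda (2023). There it shows that a remainder is negligible as
$w\to\infty$, and it does not enter their proof of minimaxity.

\section{Generalized Bayes minimax estimators for spherically symmetric errors}
In this section we return to a general $f$. The following consequence of
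Theorem~\ref{main} is also due to Maruyama and Strawderman (2009), and its second
part rests on an argument of Maruyama (2003).

\begin{corollary}
Let $a$, $b$ and $e$ satisfy the hypotheses of Theorem~\ref{main}, in either
case, and let $\phi$ be given by \eqref{phi}.
\begin{enumerate}[(i)]
\item The estimator $\delta_\phi$ is minimax under every density \eqref{model}
with finite second moments.
\item If in addition $b=-a-2$ and $\int_0^\infty t^{N/2+e-a}f(t)\,dt<\infty$,
then $\delta_\phi$ is also generalized Bayes under \eqref{model} for the prior
\eqref{prior}.
\end{enumerate}
\end{corollary}

\begin{proof}
The hypotheses of Theorem~\ref{criterion}, verified above, do not involve $f$.
This proves (i). When $b=-a-2$, integrating $\lambda$ out of \eqref{prior} by
the substitution $\tau=\eta\lambda/(1-\lambda)$ leaves a prior density
proportional to $\eta^{e-a-1}\|\theta\|^{-2q}$. With $Q=\|X-\theta\|^2+S$, the
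generalized Bayes estimator is then the mean of $\theta$ with respect to the
weight
\[
\|\theta\|^{-2q}\int_0^\infty\eta^{N/2+e-a}f(\eta Q)\,d\eta
=\frac{\|\theta\|^{-2q}}{Q^{N/2+e-a+1}}\int_0^\infty t^{N/2+e-a}f(t)\,dt .
\]
The last integral cancels on normalization, so the estimator is the same as for
normal errors.
\end{proof}

\begin{thebibliography}{9}
\bibitem{EM} Efron, B. and Morris, C. (1976). Families of minimax estimators of
the mean of a multivariate normal distribution. \emph{Ann. Statist.},
\textbf{4}, 11--21.

\bibitem{KS} Kubokawa, T. and Srivastava, M.S. (2001). Robust improvement in
estimation of a mean matrix in an elliptically contoured distribution.
\emph{J. Multivariate Anal.}, \textbf{76}, 138--152.

\bibitem{M98} Maruyama, Y. (1998). A unified and broadened class of admissible
minimax estimators of a multivariate normal mean. \emph{J. Multivariate Anal.},
\textbf{64}, 196--205.

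\bibitem{M03} Maruyama, Y. (2003). A robust generalized Bayes estimator
improving on the James--Stein estimator for spherically symmetric distributions.
\emph{Statist. Decisions}, \textbf{21}, 69--77.

\bibitem{MM23} Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy
type priors. arXiv:2308.09339.

\bibitem{MM24} Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the
half-Cauchy prior. arXiv:2406.08892.

\bibitem{MS05} Maruyama, Y. and Strawderman, W.E. (2005). A new class of
generalized Bayes minimax ridge regression estimators. \emph{Ann. Statist.},
\textbf{33}, 1753--1770.

\bibitem{MS09} Maruyama, Y. and Strawderman, W.E. (2009). An extended class of
minimax generalized Bayes estimators of regression coefficients.
\emph{J. Multivariate Anal.}, \textbf{100}, 2155--2166. Our descriptions and
statement numbers refer to the preprint arXiv:0803.1276 (2008).

\bibitem{St} Stein, C. (1973). Estimation of the mean of a multivariate normal
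distribution. In \emph{Proc. Prague Symp. Asymptotic Statist.}, 345--381.
\end{thebibliography}

\end{document}
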